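# How many variables does the max-out min-in problem select?

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C27, 90C20, 62H25, 52C35, 68Q17

**Keywords:** Combinatorial optimization, Variable selection, Squared correlations, Mutually unbiased bases, Computational complexity

## Abstract

The max-out min-in problem (MOMIP), with squared correlations as weights, selects variables without being told how many to select. We ask how much freedom the data have to decide that number. For $p$ variables whose correlation matrix has rank at most $r$, we (i) prove that every optimal solution has $p/3$ variables, up to an error of $\min\{\sqrt{2pr}/3,\ r\sqrt{(r+1)/8}\}+r$; (ii) prove that this error has the right order whenever $r\to\infty$ and $p/r\to\infty$, and is asymptotically exact if also $p=o(r^2)$; (iii) extend both results to the parametric version of MOMIP with $\lambda>1/3$, where the selected fraction is $1/(3\lambda)$; and (iv) show that on these data MOMIP can be solved in polynomial time with additive error $O(r^2)$, while error $cr^2$ is NP-hard for some constant $c>0$.

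## 1. Introduction

Classical criteria for variable selection compare subsets of a size chosen by the analyst (Cadima and Jolliffe, 2001). Cerdeira, Martins and Raydan (2023) proposed a way to avoid that choice. They weight each pair of variables by its squared correlation, and look for a set $S$ that maximizes the weight leaving $S$ minus the weight inside $S$. They named this the max-out min-in problem (MOMIP) and proved it NP-hard on general weighted graphs.

On their four data sets, MOMIP kept 1 of 4, 4 of 13, 3 of 7 and 11 of 30 variables. Each count is within one of a third of the total. Do the data determine the number of selected variables, or is it built into the objective?

In this paper we answer the question when the number $p$ of variables is large compared with the rank $r$ of the correlation matrix. This includes all data with many more variables than observations, though not the four examples above. The number is built in. With 20,000 variables and 101 observations, every optimal solution has between 6,328 and 7,039 variables, whatever the data, although at most 100 variables span all the others.

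Our main result determines how far the data can move the cardinality from $p/3$. As $r\to\infty$ and $p/r\to\infty$, the largest possible deviation is

$$\Big(\tfrac{\sqrt2}{3}+o(1)\Big)\sqrt{pr}\quad\text{if }p=o(r^2),\qquad\qquad \Theta(r^{3/2})\quad\text{if }p=\Omega(r^2).$$

Thus the deviation stops growing once $p$ reaches the order of $r^2$. This saturation depends on global optimality, and fails for local optima. We know of no earlier bounds on the cardinality of MOMIP solutions.

The upper bounds combine two classical tools. One is the trace inequality used for line packings (Lemmens and Seidel, 1973; Welch, 1974). The other is the rounding of a vertex of a polytope (Beck and Fiala, 1981; Bárány and Grinberg, 1981). Related discrepancy arguments are used for data summaries by Karnin and Liberty (2019).

Most of the work lies in the lower bound, which needs data on which every set of about $p/3$ variables loses to an unbalanced one. The closest earlier construction is that of de Caen (2000), who obtained equiangular lines from mutually unbiased bases by adding one coordinate per basis. For $m$ bases we add only $O(\sqrt m)$ coordinates, chosen to make one prescribed direction cheaper than all the others.

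Section 2 rewrites MOMIP as a matrix approximation problem. Section 3 proves the bounds on the cardinality, and Section 4 treats computational complexity. Section 5 draws two consequences for data analysis, and Section 6 states what remains open.

## 2. Problem formulation

After centering and scaling, $p$ variables with correlation matrix of rank at most $r$ become unit vectors $a_1,\dots,a_p\in\mathbb R^r$, and correlations become inner products. Conversely, any such vectors arise from $r+1$ observations, by mapping $\mathbb R^r$ isometrically onto the vectors of $\mathbb R^{r+1}$ with zero sum.

Let $W$ have zero diagonal and entries $w_{uv}=\langle a_u,a_v\rangle^2$ for $u\ne v$. Let $w=\frac12\mathbf 1^\top W\mathbf 1$ be the total weight. We use the parametric objective of Cerdeira et al. (2023, Section 6), with

$$\lambda>\tfrac13,\qquad \theta=\frac1{3\lambda}\in(0,1),\qquad \tau=\tfrac12-\theta .$$

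For a set $S$ with incidence vector $x$, the objective to be maximized is

$$\phi(S)=x^\top W\mathbf 1-\frac1{2\theta}\,x^\top Wx .$$

MOMIP is the case $\theta=1/3$, and maximum cut is the case $\theta=1/2$. We call $|S|-\theta p$ the *deviation* of $S$.

### A matrix approximation formulation

Write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the Frobenius norm of a matrix. For $\xi\in\mathbb R^p$ put $M(\xi)=\sum_u\xi_u a_ua_u^\top$. Then

$$\operatorname{tr}M(\xi)=\sum_u\xi_u,\qquad \|M(\xi)\|^2=|\xi|^2+\xi^\top W\xi .$$

Let $y=x-\theta\mathbf 1$, so that $\operatorname{tr}M(y)$ is the deviation of $S$. Completing the square gives

$$\phi(S)=\theta w-\frac{y^\top Wy}{2\theta}.$$

Since $y_u^2=\theta(1-\theta)+2\tau y_u$ for every $u$, we obtain

$$\phi(S)=\theta w+\frac{\theta(1-\theta)p+\tau^2r-Q(S)}{2\theta},\qquad Q(S)=\|M(y)-\tau I_r\|^2. \tag{1}$$

Thus an optimal set makes $\sum_{u\in S}a_ua_u^\top$ as close as possible to $\theta\sum_u a_ua_u^\top+\tau I_r$.

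## 3. Cardinality of the optimal solutions

### Upper bounds

Call $S$ *locally optimal* if adding or removing one variable does not increase $\phi$. Put

$$B=\min\Big\{\theta(1-\theta)p,\ \frac{r(r+1)}8\Big\}.$$

**Proposition 1.** *Every optimal set $S$ satisfies $Q(S)\le B+\tau^2r$ and*

$$\big|\,|S|-\theta p-\tau r\,\big|\le\sqrt{r(B+\tau^2r)}. \tag{2}$$

*In particular, its deviation is at most $\sqrt{rB}+r$ in absolute value. Locally optimal sets satisfy the same bounds with $\theta(1-\theta)p$ in place of $B$.*

**Proof.** Changing the status of $u$ changes $y^\top Wy$ by $-2\operatorname{sign}(y_u)(Wy)_u$. Hence $S$ is locally optimal exactly when

$$y_u(Wy)_u\le0\quad\text{for all }u. \tag{3}$$

Summing over $u$ gives $\phi(S)\ge\theta w$. By (1), $Q(S)\le\theta(1-\theta)p+\tau^2r$.

Now consider the nonempty polytope

$$P=\{z\in[0,1]^p:\ M(z-\theta\mathbf 1)=0\}.$$

It is defined by at most $r(r+1)/2$ independent equations, so a vertex $z$ has at most that many fractional coordinates. Form $S'$ by selecting each $u$ independently with probability $z_u$. The corresponding matrix $M(y')$ has mean zero, and therefore

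$$\mathbb E\,Q(S')=\sum_uz_u(1-z_u)+\tau^2r\le\frac{r(r+1)}8+\tau^2r .$$

An optimal set does at least as well. Finally, (2) follows by applying $(\operatorname{tr}A)^2\le r\|A\|^2$ to $A=M(y)-\tau I_r$. □

### Linking mutually unbiased bases

Orthonormal bases of $\mathbb R^n$ are *mutually unbiased* if any two vectors from different bases have squared inner product $1/n$. When $n\ge4$ is a power of four, there are $n/2+1$ such bases (Cameron and Seidel, 1973; Calderbank et al., 1997).

Let $b_u$ run through the vectors of some of these bases. Given coefficients $\xi$, obtain $\bar\xi$ by replacing each coefficient by the mean over its basis. Expanding the square gives

$$\Big\|\sum_u\xi_ub_ub_u^\top\Big\|^2=|\xi-\bar\xi|^2+\frac1n\Big(\sum_u\xi_u\Big)^2. \tag{4}$$

Splitting a basis is therefore expensive, but exchanging one whole basis for another is free. We now construct small matrices that will charge for such exchanges in every direction but one.

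Partition $\{1,\dots,m\}$ into two *sides* $J_1,J_2$, of sizes $m_1,m_2\ge6\sqrt m$. Let $s$ be the least power of four with $s^2\ge2m$, so that $s<6\sqrt m$. Divide $J_h$ into $\ell_h=\lfloor m_h/s\rfloor\ge1$ groups of size $s$ and fewer than $s$ groups of size one.

There are at most $m/s\le s/2$ groups of size $s$. Assign mutually unbiased bases of $\mathbb R^s$ to them, so that each index $i$ in such a group receives one vector $f_i$ of its basis. For a group of size one put $f_i=0$.

For $i\in J_h$ define a block diagonal matrix $F_i$. Its first block is $\frac{m_h}{\ell_hs}f_if_i^\top$. It also has a $1\times1$ block for each group $C$. If $C\subseteq J_k$, this block equals

$$\begin{cases}|C|^{-1/2}&\text{if } i\in C,\\ 0&\text{if } i\in J_k\setminus C,\\ |C|^{1/2}/m_k&\text{if } i\notin J_k.\end{cases}$$

Every block is positive semidefinite of rank at most one. Each $F_i$ has order at most $7s/2\le21\sqrt m$ and trace at most $4$.

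Let $\pi\in\mathbb R^m$ equal $1/m_1$ on $J_1$ and $-1/m_2$ on $J_2$.

**Lemma 2.** *We have $\sum_i\pi_iF_i=0$, and for every $\zeta\in\mathbb R^m$,*

$$\Big\|\sum_i\zeta_iF_i\Big\|\ge\min_{\alpha\in\mathbb R}|\zeta-\alpha\pi| .$$

**Proof.** The first block has average $I_s/s$ over either side. The block of a group $C\subseteq J_k$ has average $|C|^{1/2}/m_k$ over either side. This proves the first claim.

For the second, we may subtract a multiple of $\pi$ and assume that $\zeta$ sums to zero on $J_2$. Let $\zeta_C$ be its mean on $C$. Since $m_h/(\ell_hs)\ge1$, identity (4) shows that the first block of $\sum_i\zeta_iF_i$ has squared norm at least $\sum_C\sum_{i\in C}(\zeta_i-\zeta_C)^2$.

For $C\subseteq J_1$, the block of $C$ equals $|C|^{1/2}\zeta_C$. For $C\subseteq J_2$, it equals $|C|^{1/2}(\zeta_C+c)$, where $c$ does not depend on $C$. As $\sum_{C\subseteq J_2}|C|\zeta_C=0$, the squares of all these blocks sum to at least $\sum_C|C|\zeta_C^2$. The two lower bounds add up to $|\zeta|^2$. □

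### An extremal data set

Fix $\theta$, a real number $\gamma$ with $0<|\gamma|<1$, and a positive integer $g$ such that $g\theta$ is not an integer. Let $\vartheta$ be the fractional part of $g\theta$, and put $v=\vartheta(1-\vartheta)$. Each variable will be repeated $g$ times. For MOMIP itself, $g=1$ is enough.

Let $n$ be a power of four, let $m\le n/2$, and put $q=mn$. All estimates in this subsection are for $m\to\infty$, uniformly in $n$, with constants depending on $\theta,\gamma,g$.

Take $m$ mutually unbiased bases of $\mathbb R^n$, with vectors $b_1,\dots,b_q$. Split the bases into sides $J_1,J_2$ with

$$m_1=\lfloor\vartheta m+\gamma\sqrt{vm}\rfloor .$$

Define $y\in\mathbb R^q$ to equal $1-\vartheta$ on the bases in $J_1$ and $-\vartheta$ on the others. A quantity that is constant on each basis will be indexed either by the basis $i$ or by a vector $u$ in it. We have

$$D:=\sum_uy_u=(\gamma+o(1))\sqrt{vqn},\qquad |y|^2=(v+o(1))q. \tag{5}$$

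First we rescale the matrices of Lemma 2. Put

$$\omega_i=\frac{m\pi_i}{y_i},\qquad G_i=\frac{\omega_i}{\sqrt n}F_i,\qquad \sigma_i=\operatorname{tr}G_i .$$

Then $1\le\omega_i=O(1)$ and $\sigma_i=O(n^{-1/2})$. Lemma 2 gives $\sum_uy_uG_u=0$, and hence $\sum_uy_u\sigma_u=0$.

If $\xi\perp y$, then also $\bar\xi\perp y$. For such $\xi$ the same lemma gives

$$\Big\|\sum_u\xi_uG_u\Big\|^2=n\Big\|\sum_i\omega_i\bar\xi_iF_i\Big\|^2\ge n\min_\alpha\sum_i\omega_i^2(\bar\xi_i-\alpha y_i)^2\ge|\bar\xi|^2, \tag{6}$$

where the last norm is taken in $\mathbb R^q$.

Next we add one more coordinate. Define

$$\nu=-\operatorname{sign}(\gamma)\sqrt{(1-\gamma^2)vq/2},\qquad \mu=\frac{D-\nu}n,\qquad \kappa=\frac{n\mu^2+\nu^2}{|y|^2},$$

$$t_i=\frac{(1-\sigma_i)\mu-\kappa y_i}{\mu-\nu},\qquad \beta_i=1-\sigma_i-t_i .$$

By (5), $\kappa\to(1+\gamma^2)/2<1$. The numbers $\mu$ and $-\nu$ have the same sign, with $|\mu|=\Theta(\sqrt m)$ and $|\nu|=\Theta(\sqrt{mn})$. So for large $m$ we have $0<t_i=O(n^{-1/2})$ and $\beta_i=1-O(n^{-1/2})$. The definitions give

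$$\mu\beta_i+\nu t_i=\kappa y_i,\qquad \sum_uy_ut_u=\frac{\mu D-\kappa|y|^2}{\mu-\nu}=\nu,\qquad \sum_uy_u\beta_u=n\mu . \tag{7}$$

Consider the block diagonal matrices

$$A_u=\beta_ub_ub_u^\top\oplus G_u\oplus(t_u).$$

They have trace one and order at most $n+22\sqrt n$. The matrices $b_ub_u^\top$ of one basis sum to $I_n$, so (7) yields

$$M_0:=\sum_uy_uA_u=\mu I_n\oplus0\oplus(\nu),\qquad \langle A_u,M_0\rangle=\kappa y_u,\qquad \|M_0\|^2=\kappa|y|^2. \tag{8}$$

Finally we turn each $A_u$ into a variable. Write each of its diagonal blocks as $cc^\top$, give these vectors $c$ independent uniform signs, and concatenate them. The result is a unit vector $a_u$ with $a_ua_u^\top=A_u+E_u$.

The matrices $E_u$ are independent, have mean zero, and vanish on the diagonal blocks. Also $\|E_u\|^2=1-\|A_u\|^2\le1-\beta_u^2$. Hence $\mathbb E\|\sum_uy_uE_u\|^2=O(q/\sqrt n)$, and we can fix the signs so that

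$$\|M(y)-M_0\|^2=o(q). \tag{9}$$

Here $M$ is formed from $a_1,\dots,a_q$. Keeping only the diagonal blocks, and using (4), (6) and (8), we obtain for every $\xi\perp y$

$$\|M(\xi)\|^2\ge(1-o(1))|\xi|^2,\qquad \langle M(\xi),M_0\rangle=0 . \tag{10}$$

Our data set consists of $g$ copies of each $a_u$.

**Proposition 3.** *For this data set, the deviation of every optimal set has absolute value $(|\gamma|+o(1))\sqrt{vqn}$. If $\vartheta\neq1/2$ and $m$ is large, it has the sign of $\gamma$.*

**Proof.** Let an optimal set contain $z_u+g\theta$ copies of $a_u$. Then $z_u\in\mathbb Z-\vartheta$ and $|z_u|\le g$, and the deviation is $\sum_uz_u$. By Proposition 1, this sum is $O(\sqrt{qn})=o(q)$.

The vector $y$ also describes a feasible set, with $\lfloor g\theta\rfloor$ or $\lfloor g\theta\rfloor+1$ copies of each variable. By (1), an optimal set minimizes $\|M(z)\|^2-2\tau\sum_uz_u$. So (5), (8) and (9) give

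$$\|M(z)\|^2\le\|M(y)\|^2+o(q)=\kappa|y|^2+o(q).$$

Write $z=\alpha y+\xi$ with $\xi\perp y$, and note that $\alpha=O(1)$. By (9), $M(z)$ is within $o(\sqrt q)$ of $\alpha M_0+M(\xi)$. These two terms are orthogonal by (10), whence

$$\alpha^2\kappa|y|^2+\|M(\xi)\|^2\le\kappa|y|^2+o(q). \tag{11}$$

On the other hand, $z_u+\vartheta$ is an integer, so $(z_u+\vartheta)(z_u+\vartheta-1)\ge0$. Equivalently, $z_u^2\ge v+(1-2\vartheta)z_u$. Summing gives

$$\alpha^2|y|^2+|\xi|^2=|z|^2\ge|y|^2-o(q). \tag{12}$$

Inequalities (11) and (12) imply $\|M(\xi)\|^2\le\kappa|\xi|^2+o(q)$. Since $\kappa$ is bounded away from one, (10) forces

$$|\xi|^2=o(q),\qquad \|M(\xi)\|^2=o(q).$$

Returning to (11) and (12), we get $\alpha^2=1+o(1)$. Therefore

$$\sum_uz_u=\alpha D+\operatorname{tr}M(\xi)=\alpha D+o(\sqrt{qn}),$$

which proves the first claim.

If $\alpha\to-1$ along a subsequence, then $|z+y|^2=o(q)$ along it. Every coordinate of $z+y$ lies in $\mathbb Z-2\vartheta$, so this requires $\vartheta=1/2$. □

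### The largest deviation

Let $\Delta_\theta(p,r)$ be the largest absolute deviation of an optimal set, over all data sets with $p$ variables and rank at most $r$. Let $\mathcal R=\{4^j+3^j:j\ge1\}$. The term $3^j$ only leaves room for the added coordinates.

**Theorem 4.** *Fix $\theta\in(0,1)$, and let $r\to\infty$ and $p/r\to\infty$.*

*(a) $\Delta_\theta(p,r)=\Theta\big(\min\{\sqrt{pr},\,r^{3/2}\}\big)$.*

*(b) If $p=o(r^2)$, or if $r\in\mathcal R$ and $p\le r^2/2$, then*

$$\Delta_\theta(p,r)=(1+o(1))\sqrt{\theta(1-\theta)pr}.$$

*For $\theta\ne1/2$ and either prescribed sign, there are data on which every optimal set has a deviation of this size and sign.*

*(c) If $r\in\mathcal R$ and $p/r^2\to\infty$, then*

$$(c_\theta-o(1))\frac{r^{3/2}}{\sqrt8}\le\Delta_\theta(p,r)\le(1+o(1))\frac{r^{3/2}}{\sqrt8}.$$

*Here $c_\theta=\sqrt{1-b^{-2}}$ if $\theta$ is rational with odd reduced denominator $b$, and $c_\theta=1$ otherwise.*

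**Proof.** All the upper bounds follow from Proposition 1.

If data sets are placed in orthogonal subspaces, the optimal sets are exactly the unions of optimal sets of the parts, and the deviations add. In particular, we can increase the number of variables at will by adding copies of one new orthogonal vector. This uses one dimension and, by Proposition 1, changes the deviation by less than two. It is therefore enough to construct examples with at most $p$ variables and rank at most $r-1$.

For (a), let $n$ be the largest power of four not exceeding $r/2$. Apply Proposition 3 with $g=1$ and $m=\min\{\lfloor p/n\rfloor,n/2\}$.

For (b) with $r=4^j+3^j$ and $p\le r^2/2$, make the same choice with $n=4^j$. Then $n\sim r$ and $q\sim p$.

For (b) with $p=o(r^2)$, take a power of four $n=\Theta(\sqrt p)$, and put

$$L=\Big\lfloor\frac{r-1}{n+22\sqrt n}\Big\rfloor,\qquad m=\Big\lfloor\frac p{Ln}\Big\rfloor .$$

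Then $Ln\sim r$, $m\sim p/r\to\infty$ and $m=o(n)$. Take $L$ orthogonal copies of the data set with $g=1$, and the same optimal set in each. The absolute deviation is

$$L(|\gamma|+o(1))\sqrt{vmn^2}=(|\gamma|+o(1))\sqrt{\theta(1-\theta)pr}.$$

In both cases of (b), let $|\gamma|$ tend to one sufficiently slowly. When $\theta\ne1/2$, Proposition 3 prescribes the sign in every copy, which gives the statement about all optimal sets.

For (c), take $n=4^j$ and $m=n/2$. For any fixed $g$ we eventually have $gq\le p$, and the absolute deviation is $(|\gamma|+o(1))\sqrt{v/2}\,r^{3/2}$. If $\theta$ has odd denominator $b$, choose $g$ with $\vartheta=(b-1)/(2b)$, so that $v=(1-b^{-2})/4$. If its denominator is even, choose $\vartheta=1/2$. If $\theta$ is irrational, $\vartheta$ can be made arbitrarily close to $1/2$. Again let $|\gamma|$ tend to one. □

**Remark 5.** Local optima do not saturate. In the construction take $g=1$, omit the matrices $G_i$, and use the same orthonormal basis for every $i$. Now $n$ and $m$ may tend to infinity independently. Take $m$ and $m_1$ even, and put $a_u=(\sqrt{\beta_u}\,b_u,\pm\sqrt{t_u})$, with the plus sign for half of the bases on each side.

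Then $M(y)=M_0$ exactly, and (8) gives $Wy=(\kappa-1)y$. By (3), $y$ describes a locally optimal set. Its deviation is $(\gamma+o(1))\sqrt{\theta(1-\theta)pr}$, however fast $p$ grows with $r=n+1$.

## 4. Computational complexity

The quantity $r^2$ also governs how accurately the problem can be solved. We take $W$ and $\theta$ to be rational.

### An approximation algorithm

The equation $M(\xi)=0$ is equivalent to $(I+W)\xi=0$, so a vertex of $P$ can be found from $W$ by linear programming. The formula for $\phi$ is multilinear in $x$. Its value at a fractional point is therefore its expectation under independent rounding.

Start from the better of that vertex and $\theta\mathbf 1$. Round the coordinates one at a time without decreasing $\phi$. By the proof of Proposition 1, the resulting set has $Q\le B+\tau^2r$. Since $Q\ge0$ for every set, (1) gives the following.

**Proposition 6.** *On data of rank at most $r$, a set whose value is within $(B+\tau^2r)/(2\theta)$ of the optimum can be found in polynomial time. For MOMIP this error is at most $3r(r+1)/16+r/24$.*

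### A matching hardness result

We use the following gap problem. For some $\varepsilon>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\varepsilon$ fraction of the edges monochromatic (Petrank, 1994; Feige et al., 2002).

Let $H$ be a 5-regular graph with $h$ vertices. Create four coordinates for each edge and 80 private coordinates for each vertex. The *support* of a vertex consists of its private coordinates and those of its five edges, 100 in all.

Fix three mutually orthogonal vectors $e_1,e_2,e_3\in\{-1,1\}^4$. For each vertex $i$ and color $k$, define a unit vector $a_{ik}$. It equals $1/10$ on each private coordinate of $i$, equals $e_k/10$ on each edge at $i$, and is zero elsewhere.

We now compress these $N=90h$ coordinates. Join two coordinates if they lie in a common support, obtaining a graph of maximum degree $d=O(1)$. We label the coordinates so that adjacent coordinates have different labels, and distinct edges have distinct unordered pairs of labels. This is a harmonious coloring, for which $O(\sqrt N)$ labels suffice (Lee and Mitchem, 1987).

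Such a labeling can be found greedily. When labeling a coordinate, avoid:

- labels already used $\lceil\sqrt N\rceil$ times;
- labels used within distance two;
- labels already joined by an edge to the label of one of its neighbors.

At most $\sqrt N+d^2+d^2\lceil\sqrt N\rceil$ labels are excluded.

Identify coordinates with equal labels. We obtain $p=3h$ unit vectors in $\mathbb R^r$, with $r=\Theta(\sqrt h)$. The off-diagonal entries of every $M(\xi)$ are moved to distinct positions, so their sum of squares is unchanged.

**Proposition 7.** *There is a constant $c>0$ such that approximating the optimal value of MOMIP within additive error $cr^2$ is NP-hard for squared correlations of $p=\Theta(r^2)$ variables of rank at most $r$.*

**Proof.** Let $\theta=1/3$, let $S$ be any set of the variables above, and put $Y_i=\sum_ky_{ik}\in\{-1,0,1,2\}$. Thus $Y_i=0$ means that exactly one color is selected at $i$.

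Let $Z\ge0$ be the sum of squares of the diagonal entries of $M(y)$. The three vectors at a vertex have the same squared coordinates, so $Z=0$ if all $Y_i$ vanish.

The off-diagonal parts of $aa^\top$ and $bb^\top$ have inner product $\langle a,b\rangle^2-\sum_ja_j^2b_j^2$, which we may compute before compression. It equals:

- $0.99$ for a variable and itself;
- $0.63$ for different colors at one vertex;
- $12\cdot10^{-4}$ for equal colors at adjacent vertices;
- $-4\cdot10^{-4}$ for different colors at adjacent vertices;
- zero otherwise.

Using $\sum_ky_{ik}^2=(2+Y_i)/3$, we obtain

$$y^\top Wy=Z+\sum_i\Big(0.63\,Y_i^2-0.64\,\frac{2+Y_i}3\Big)+10^{-4}\sum_{ij\in E(H)}\Big(32\sum_ky_{ik}y_{jk}-8Y_iY_j\Big).$$

Suppose $Y_i\neq0$, and change $S$ to select exactly one color at $i$. The term of $i$ decreases by more than $0.4$. Each edge term is at most $0.0075$ in absolute value, so the five affected edge terms increase by at most $0.075$ in total.

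Hence $y^\top Wy-Z$ is minimized by a coloring. Since $Z$ vanishes on colorings, so is $y^\top Wy$.

For a coloring, $\sum_ky_{ik}y_{jk}$ is $2/3$ on monochromatic edges and $-1/3$ on the others. The optimal value of MOMIP is therefore a computable constant minus $48\cdot10^{-4}$ times the least number of monochromatic edges. The two cases of the gap problem are separated by $\Omega(h)=\Omega(r^2)$. □

## 5. Two consequences in data analysis

### Choosing the parameter is choosing the cardinality

By Proposition 1, the fraction of selected variables is

$$\frac{|S|}p=\frac1{3\lambda}+O\Big(\min\Big\{\sqrt{r/p},\ r^{3/2}/p\Big\}\Big)\qquad(r\le p),$$

uniformly over the data and over $\lambda>1/3$. When $p\gg r$, fixing $\lambda$ therefore amounts to fixing that fraction in advance. The range 6,328 to 7,039 in the introduction is (2) with $\lambda=1$, $p=20{,}000$ and $r=100$.

In that example the optimum is also easy to approach. The trace inequality gives $p+2w=\|M(\mathbf 1)\|^2\ge p^2/r$, and the optimal value is at least $\theta w$. The algorithm of Proposition 6 is consequently within $0.3\%$ of the optimum.

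### What the selected variables preserve

Let $X$ be the centered data matrix with unit columns, and let $X_S$ consist of the columns in an optimal set. Proposition 1 gives $\|M(y)\|\le\sqrt B+\sqrt r$. Since $\|XX^\top\|\ge p/\sqrt r$,

$$\frac{\|\theta^{-1}X_SX_S^\top-XX^\top\|}{\|XX^\top\|}\le\frac{\sqrt{rB}+r}{\theta p}.$$

This is below $7\%$ in the example. When $p\gg r$, the selected variables thus reproduce the matrix of inner products between observations, up to one common scale factor and a small relative error. MOMIP keeps a proportional sample of the variables, including redundant ones.

## 6. Conclusions and perspectives

For squared correlations with $p\gg r$, MOMIP selects asymptotically a third of the variables, whatever the data. For large $r$, the data can alter this number by order $\min\{\sqrt{pr},r^{3/2}\}$ and no more. We have found the exact leading constant when $p=o(r^2)$.

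Two questions about constants remain open. First, when $p$ is of order $r^2$ or larger, our sharp statements require $r\in\mathcal R$, because they use the mutually unbiased bases available in dimensions $4^j$. For other ranks we determine only the order.

Second, Theorem 4(c) is exact unless $\theta$ has an odd denominator, and MOMIP is one of these exceptions. Its saturation constant along $\mathcal R$ lies between $1/3$ and $1/\sqrt8\approx0.354$. The lower value would be the right one if, for $\theta=1/3$, the polytope $P$ always contained a point with

$$\sum_uz_u(1-z_u)\le\frac29\cdot\frac{r(r+1)}2 .$$

We do not know whether it does.
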